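# A Short Proof of the Asymptotic Equivalence Theorem for the Efficient Invariant Kalman Filter under Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient invariant Kalman filter (EIKF) of Li et al. updates a state in $SE_2(3)$ by one Gauss–Newton step from a $\sqrt n$-consistent pose. Their main theorem states that the result is within $o_p(1/\sqrt n)$ of the fusion of the prior with the maximum likelihood pose. We give a short, self-contained proof for a fixed nondegenerate prior, under the regularity conditions for additive-noise regression that they invoke. One convexity inequality, applied to each estimator, removes the prior and the velocity from the problem. One mean value formula then compares the two poses. We also examine point-to-plane LiDAR residuals with noisy points, which fall outside those conditions. There the conclusion can fail, and we restore it by correcting the information matrix.

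## I. Introduction

### A. Background and Contributions

A single image or scan can supply a large number $n$ of environmental measurements. Li et al. [1] exploit this in the EIKF, which computes a consistent pose in closed form and linearizes the Kalman update there, once. Their benchmark $\hat X_{\rm op}$ fuses the prior with the maximum likelihood (ML) pose, regarded as a virtual measurement. Their main result [1, Theorem 4] is

$$\hat X_{\rm EIKF}-\hat X_{\rm op}=o_p(1/\sqrt n).\tag{1}$$

The proof in [1], the only one we know, imports asymptotic normality of the ML pose and the one-step efficiency theorem. It truncates the Baker–Campbell–Hausdorff (BCH) series to obtain a formula for $\hat X_{\rm op}$. It then builds an auxiliary fused estimator and compares it with both sides of (1), using a perturbation lemma for inverse information matrices.

Our starting point is that the two gains need not be compared. Each estimator minimizes the same fixed quadratic plus a pose cost whose curvature is of order $n$. Its pose is therefore within $O_p(1/n)$ of the minimizer of that cost, whatever the weights are. Its velocity coordinate is a fixed linear function of its pose coordinate. The contributions are as follows.

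1. We prove (1) for the full state, with a fixed prior and a smooth, identifiable additive-noise model (Theorem 1). The proof consists of two short lemmas and their application, and uses no limit theorem or BCH expansion. It covers both the exact minimizer defining $\hat X_{\rm op}$ and the closed form substituted for it in [1].
2. If the second derivatives of the model are also uniformly Lipschitz, the same proof gives the rate $O_p(1/n)$ (Corollary 1).
3. The statement in [1] is also intended for LiDAR with noisy points, where the noise is not additive. For that model we show that (1) is false in general, and we prove it for a corrected update (Proposition 2).

### B. Links and differences with existing literature

*One-step estimation.* The principle that one iteration from a good initial value suffices goes back to Le Cam [2], and to Hartley and Booker [3] for nonlinear least squares. Our Lemma 2 is the classical argument of Jennrich [4], proved here in full. Rates like that of Corollary 1 are familiar from Robinson [5]. Bassett and Deride [6] treat one-step estimation with a convex penalty, and the factor $I-W^{-1}A$ below also appears in their proof. They compare the step with the minimizer of the same penalized objective, whereas $\hat X_{\rm op}$ minimizes a different one.

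*Kalman filtering as optimization.* The least-squares reading of the iterated update is due to Bell and Cathey [7], with a Lie group version in [8]. Our matrix $L$ is the Kalman gain for a noise-free pose measurement; see [9] for such gains in invariant filtering. Lemma 1 is an instance of the stability of minimizers under quadratic growth [10, Sec. 4.4]. The simplification offered here is to apply it to both sides of (1).

*Pose estimation from noisy data.* The closed-form initial values come from [1], [11]. That noise adds spurious information to the point-to-plane Hessian is known from work on degeneracy detection [12]. Proposition 2 determines its effect on (1).

### C. Organization of the paper

Section II fixes coordinates, and Section III gives the models and estimators. Section IV states the results, and Section V concludes. Appendix A contains the entire proof of Theorem 1. Appendices B and C treat the closed-form initial values and noisy LiDAR points.

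**Notation:** We write $\|x\|_P^2\triangleq x^\top P^{-1}x$ and $E\triangleq[I_6\;\;0_{6\times3}]$. The symbols $O_p$ and $o_p$ refer to $n\to\infty$, and "w.h.p." means with probability tending to one. The index $n$ is usually omitted.

## II. Preliminaries

A state $X\in SE_2(3)$ consists of a pose $T\in SE(3)$ and a velocity. Exponential coordinates are ordered as rotation, position, velocity. On both groups, $\log$ is a smooth inverse of $\exp$ at rotation angles below $\pi$. At angle $\pi$ we fix one of the two rotation vectors.

Let the prior have mean $\bar X$, with pose $\bar T$, and covariance $\bar P\succ0$. We work throughout in the coordinates

$$\delta=\log(X\bar X^{-1}),\qquad \theta=E\delta .$$

They identify $SE_2(3)$ with $\{\delta:E\delta\in\Theta\}$, where $\Theta\triangleq\log SE(3)$. Dropping the velocity is a group homomorphism, so the pose of $\exp(\delta)\bar X$ is

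$$T(\theta)\triangleq\exp(\theta)\bar T.\tag{2}$$

The left Jacobian $D_\theta$ is defined by $T(\theta+t)=\exp(D_\theta t+o(\|t\|))\,T(\theta)$. It is smooth and invertible at angles below $\pi$. The identity $\exp((1+s)\theta)=\exp(s\theta)\exp(\theta)$ gives $D_\theta\theta=\theta$. The same facts hold on $SE_2(3)$.

## III. Sensor Models and Problem Formulation

As in [1], we study one update. The prior and the true pose $T_o=T(\theta_o)$ are fixed, and the landmarks are deterministic. The rotation angle of $T_o\bar T^{-1}$ is below $\pi$, which is the domain of the logarithm in [1]. These conventions apply to every result below.

### A. Measurement models

Let $r(T)$ stack the $O(n)$ scalar residuals, for $T$ in a compact set $\mathcal T$ with $T_o$ in its interior. Write $r(\theta)$ for $r(T(\theta))$, and define

$$H(T)\triangleq-\frac{\partial r(\exp(\xi)T)}{\partial\xi}\Big|_{\xi=0},\qquad G(\theta)\triangleq-r'(\theta)=H(T(\theta))D_\theta .$$

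The noise-free residual $\rho\triangleq\mathbb E\,r$ vanishes at $T_o$. Put $A\triangleq\rho'(\theta_o)^\top\rho'(\theta_o)$. Call a sequence of deterministic vector-valued functions $f_n$ on a compact set *regular* if the functions $f_n/\sqrt n$ are uniformly bounded and equicontinuous.

**Assumption 1** (Regularity conditions).

- **(A1)** *Additive noise.* $r(T)=\rho(T)+\varepsilon$, where $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon\varepsilon^\top=\sigma^2I$ with $\sigma>0$.
- **(A2)** *Smoothness.* $\rho$ is regular on $\mathcal T$. Its first and second partial derivatives in $\theta$ are regular on a closed ball about $\theta_o$.
- **(A3)** *Identifiability.* $\liminf_n\lambda_{\min}(A)/n>0$, and $\liminf_n\inf_{\mathcal T\setminus U}\|\rho\|^2/n>0$ for every neighborhood $U$ of $T_o$.

**Remark 1** (Relation to the conditions of [1]). The regularity conditions in [1, Sec. VI-A] are those of Jennrich [4], and they imply Assumption 1. Jennrich takes i.i.d. additive noise. He requires the averaged inner products of the regression function and its first two derivatives, all continuous, to converge uniformly. For each of these functions $f$, the quantity $\|f(x)-f(y)\|^2/n$ then converges uniformly to a continuous limit vanishing at $x=y$. This gives (A2). His unique-minimum and nonsingularity conditions give (A3).

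The pinhole camera with additive pixel noise satisfies (A1) and (A2) when the landmarks are bounded and their depths are bounded away from zero on $\mathcal T$. So does the additive LiDAR model of [1, Appendix B], when its points are bounded and treated as exact regressors.

The LiDAR model of [1, Sec. III-C] is different. A landmark $y_j$ lies on a known plane $u_j^\top y=b_j$, with $\|u_j\|=1$. The measurement $z_j$ is its position in the sensor frame plus independent noise $\nu_j\sim\mathcal N(0,\sigma^2I_3)$. The residual is

$$r_j(T)=u_j^\top(R_Lz_j+p_L)-b_j,\tag{3}$$

where $(R_L,p_L)$ is the sensor pose determined by $T$. Its noise term $u_j^\top R_L\nu_j$ depends on $T$, so (A1) fails. Section IV-C treats this model.

### B. Problem formulation

Let $T_{\rm MLE}=T(\theta_*)$ minimize $\|r\|^2$ over $\mathcal T$. Let $F\triangleq H^\top H/\sigma^2$, evaluated at either $T_o$ or $T_{\rm MLE}$. The benchmark is

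$$\hat X_{\rm op}\in\mathop{\arg\min}_{X\in SE_2(3)}\ \|\log(X\bar X^{-1})\|_{\bar P}^2+\|\log(T_{\rm MLE}T^{-1})\|_{F^{-1}}^2,\tag{4}$$

where $T$ is the pose of $X$. Denote its coordinate by $\delta_{\rm op}$. The proof of [1, Theorem 3] replaces it by the closed form $\hat X_{\rm cf}\triangleq\exp(\delta_{\rm cf})\bar X$, where

$$\delta_{\rm cf}\triangleq\mathop{\arg\min}_{\delta\in\mathbb R^9}\ \|\delta\|_{\bar P}^2+\|\theta_*-D_{\theta_*}E\delta\|_{F^{-1}}^2.\tag{5}$$

The EIKF [1, Algorithm 2] starts from a pose $T_c=T(\theta_c)$ and a variance estimate $\hat\sigma^2$, positive w.h.p., such that

$$T_c-T_o=O_p(1/\sqrt n),\qquad \hat\sigma^2=O_p(1).\tag{6}$$

Both may depend on the measurements in any way. Let $\mu$ have pose $T_c$ and the prior velocity, and set

$$\delta_c\triangleq\log(\mu\bar X^{-1}),\quad J\triangleq\frac{\partial\log(\exp(\zeta)\mu\bar X^{-1})}{\partial\zeta}\Big|_{\zeta=0},\quad H_\mu\triangleq H(T_c)E,\quad C\triangleq H_\mu J^{-1}.$$

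The output is $\hat X_{\rm EIKF}\triangleq\exp(\delta_{\rm EIKF})\bar X$, where

$$\delta_{\rm EIKF}\triangleq\bar PC^\top(C\bar PC^\top+\hat\sigma^2I)^{-1}\big(r(T_c)+H_\mu\delta_c\big).\tag{7}$$

We abbreviate $r_c\triangleq r(\theta_c)$ and $G_c\triangleq G(\theta_c)$.

## IV. Asymptotic Property Analysis of the EIKF

### A. Equivalence with the fusion of the ML pose

**Theorem 1** (Asymptotic equivalence; [1, Theorem 4]). *Under Assumption 1 and (6), the minimum in (4) is attained w.h.p., and*

$$\hat X_{\rm EIKF}-\hat X_{\rm op}=o_p(1/\sqrt n),\qquad \hat X_{\rm EIKF}-\hat X_{\rm cf}=o_p(1/\sqrt n).$$

Appendix A gives the proof. With

$$S\triangleq(E\bar PE^\top)^{-1},\qquad L\triangleq\bar PE^\top S,\tag{8}$$

it shows that $\delta_{\rm EIKF}$, $\delta_{\rm op}$ and $\delta_{\rm cf}$ all equal $L\theta_*+o_p(1/\sqrt n)$. The vector $L\theta_*$ is the prior mean of $\delta$ conditioned on the pose being exactly $T_{\rm MLE}$.

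**Corollary 1** (Sharper rate). *Suppose also that the second partial derivatives of $\rho/\sqrt n$ are Lipschitz near $\theta_o$, uniformly in $n$. Then both differences are $O_p(1/n)$.*

The extra condition holds for the camera model above, whose third derivatives are bounded.

### B. The closed-form initial values

Theorem 1 allows any initial value satisfying (6). For completeness, Appendix B recalls the particular initial values of [1], [11] and verifies (6) for both sensors at once.

**Proposition 1** ($\sqrt n$-consistency; cf. [1], [11]). *Consider the camera or the model (3), with i.i.d. Gaussian noise and bounded landmarks. For the camera, let the true depths be bounded away from zero. Suppose the noise-free design matrix $M_o$ of Appendix B satisfies $\liminf_n\lambda_{\min}(M_o^\top M_o)/n>0$. Then the bias-eliminated pose and variance estimates are $\sqrt n$-consistent.*

### C. LiDAR measurements with noisy points

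Define

$$N(\theta)\triangleq D_\theta^\top\operatorname{diag}\Big(\sum_{j=1}^n(I_3-u_ju_j^\top),\,0_3\Big)D_\theta,\qquad B\triangleq\sigma^2N(\theta_o).$$

**Proposition 2** (Noisy points). *Consider (3) with bounded landmarks, and assume (A3) and (6).*

*(i) The update (7) satisfies*

$$\delta_{\rm EIKF}-\delta_{\rm op}=L(A+B)^{-1}B(\theta_c-\theta_*)+o_p(1/\sqrt n).\tag{9}$$

*(ii) There is a scene satisfying these hypotheses in which (1) fails for every $\sigma>0$, with the initial value of [1].*

*(iii) If $\hat\sigma^2\to\sigma^2$ in probability, the conclusions of Theorem 1 hold when (7) is replaced by*

$$\delta=(\hat\sigma^2\bar P^{-1}+E^\top WE)^{-1}E^\top(G_c^\top r_c+W\theta_c),\qquad W=G_c^\top G_c-\hat\sigma^2N(\theta_c).\tag{10}$$

Appendix C gives the proof. Taking $W=G_c^\top G_c$ in (10) recovers (7), so the correction is a single subtraction and costs $O(n)$. For a fixed scene the factor $(A+B)^{-1}B$ is $O(\sigma^2)$. The discrepancy is therefore small for an accurate sensor.

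## V. Conclusion

With a fixed prior and a regular additive-noise model, the EIKF and its benchmark both reduce, up to $o_p(1/\sqrt n)$, to conditioning the prior on the ML pose. This reduction replaces the comparison of their gains. It also isolates what a single iteration needs: the Gauss–Newton matrix must match the Hessian to leading order. Noisy LiDAR points violate this condition, and (10) restores it.

## Appendix A. Analysis of the Asymptotic Property

### A. Supporting results for the proof of Theorem 1

**Lemma 1** (Effect of the prior). *Let $\Omega\subseteq\mathbb R^6$ and $\phi:\Omega\to\mathbb R$. Let $\delta$ minimize $\|\delta\|_{\bar P}^2+\phi(E\delta)$ subject to $E\delta\in\Omega$, and put $\theta=E\delta$. Then $\delta=L\theta$. If $a\in\Omega$ and $\kappa>0$ satisfy $\phi(\theta)-\phi(a)\ge\kappa\|\theta-a\|^2$, then $\|\theta-a\|\le2\|Sa\|/\kappa$.*

*Proof.* Since $EL=I$ and $\bar P^{-1}L=E^\top S$,

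$$\|\delta\|_{\bar P}^2=\theta^\top S\theta+\|\delta-L\theta\|_{\bar P}^2 .$$

Minimality thus forces $\delta=L\theta$. Comparison with the competitor $La$, followed by convexity, gives

$$\kappa\|\theta-a\|^2\le\phi(\theta)-\phi(a)\le a^\top Sa-\theta^\top S\theta\le2\|Sa\|\,\|\theta-a\|.\qquad\blacksquare$$

**Lemma 2** (Mean value formula). *Under Assumption 1, $\theta_*-\theta_o=O_p(1/\sqrt n)$. Moreover, every random sequence $\theta=\theta_o+o_p(1)$ satisfies*

$$G(\theta)^\top r(\theta)=(A+o_p(n))(\theta_*-\theta),\tag{11}$$

$$G(\theta)^\top G(\theta)=A+o_p(n).\tag{12}$$

*Proof.* Every regular $f$ satisfies

$$\sup|\varepsilon^\top f|=o_p(n).\tag{13}$$

Indeed, given $\eta>0$, choose a finite net, independent of $n$, such that each value of $f$ is within $\eta\sqrt n$ of its value at a net point. At each net point, $\varepsilon^\top f$ has mean zero and variance $O(n)$. Hence $\mathbb E\sup|\varepsilon^\top f|\le O(\sqrt n)+\eta\sqrt n\,\mathbb E\|\varepsilon\|$. Since $\mathbb E\|\varepsilon\|=O(\sqrt n)$ and $\eta$ is arbitrary, (13) follows.

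Expanding $\|r(T_{\rm MLE})\|^2\le\|\varepsilon\|^2$ gives

$$\|\rho(T_{\rm MLE})\|^2\le-2\varepsilon^\top\rho(T_{\rm MLE})=o_p(n).$$

By (A3), $\theta_*\to\theta_o$ in probability. Thus w.h.p. $\theta_*$ is interior, and the gradient $-G^\top r$ of $\frac12\|r\|^2$ vanishes there. The Hessian has entries

$$(G^\top G)_{ik}+\rho^\top\partial_{ik}\rho+\varepsilon^\top\partial_{ik}\rho.\tag{14}$$

Uniformly on the segment from $\theta_*$ to $\theta$, these three terms are $A_{ik}+o_p(n)$, $o_p(n)$ and $o_p(n)$. The first two estimates follow from (A2) and $\rho(\theta_o)=0$, and the third from (13). This proves (12), and integration along the segment proves (11).

Finally, take $\theta=\theta_o$ in (11). The left side has mean zero and covariance $\sigma^2A=O(n)$. Since $A^{-1}=O(1/n)$, we obtain $\theta_*-\theta_o=O_p(1/\sqrt n)$. $\blacksquare$

### B. Proof of Theorem 1

All identities and inequalities below hold w.h.p.

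*Step 1: the EIKF.* By the chain rule, $C=H_\mu J^{-1}$ is the derivative of $-r(E\delta)$ at $\delta_c$, so $C=G_cE$. Since $J^{-1}$ is the left Jacobian at $\delta_c$, it fixes $\delta_c$. Thus $H_\mu\delta_c=C\delta_c=G_c\theta_c$. Therefore (7) is the linear Kalman update that minimizes

$$\|\delta\|_{\bar P}^2+\hat\sigma^{-2}\|r_c-G_c(E\delta-\theta_c)\|^2 .$$

Put $W=G_c^\top G_c$ and $a=\theta_c+W^{-1}G_c^\top r_c$. Up to a constant, the second term is $\hat\sigma^{-2}(E\delta-a)^\top W(E\delta-a)$. We have $W^{-1}=O_p(1/n)$ by (12). Now (11), and Lemma 1 with $\kappa=\lambda_{\min}(W)/\hat\sigma^2$, give

$$a-\theta_*=\big(I-W^{-1}A+o_p(1)\big)(\theta_c-\theta_*),\qquad\delta_{\rm EIKF}=La+O_p(1/n).\tag{15}$$

*Step 2: the benchmark.* The pose cost in (4) is $\phi(\theta)=\xi^\top F\xi$, where $\xi=\log(T_{\rm MLE}T(\theta)^{-1})$. It vanishes at $\theta_*$, and $F^{-1}=O_p(1/n)$ by (12).

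The total cost at $L\theta_*$ is $\theta_*^\top S\theta_*=O_p(1)$. Uniformly over states of no greater cost, we therefore have $\delta=O_p(1)$ and $\xi=o_p(1)$. These states lie in a compact set on which the cost is continuous, so the minimum is attained.

The map $(\xi,\theta_*)\mapsto\theta=\log(\exp(-\xi)\exp(\theta_*))$ is smooth near $(0,\theta_o)$ and equals $\theta_*$ at $\xi=0$. Hence any minimizer satisfies $\|\theta-\theta_*\|\le\Lambda\|\xi\|$ for a constant $\Lambda$. In (5) the role of $\xi$ is played by $D_{\theta_*}(\theta_*-\theta)$, for which such a bound is immediate. Lemma 1, applied at the point $\theta_*$ with $\kappa=\lambda_{\min}(F)/\Lambda^2$, yields

$$\delta_{\rm op}=L\theta_*+O_p(1/n),\qquad\delta_{\rm cf}=L\theta_*+O_p(1/n).\tag{16}$$

*Step 3: comparison.* By (6) and Lemma 2, $\theta_c-\theta_*=O_p(1/\sqrt n)$ and $W^{-1}A=I+o_p(1)$. Thus (15) gives $\delta_{\rm EIKF}=L\theta_*+o_p(1/\sqrt n)$. The theorem follows from (16), because $\exp$ is Lipschitz on bounded sets. $\blacksquare$

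### C. Proof of Corollary 1

The segment from $\theta_*$ to $\theta_c$ is within $O_p(1/\sqrt n)$ of $\theta_o$. On it, $\rho$, $G$ and $\partial_{ik}\rho$ differ by $O_p(1)$ from their values at $\theta_o$. Also, $\|\varepsilon\|$ and $\varepsilon^\top\partial_{ik}\rho(\theta_o)$ are $O_p(\sqrt n)$. By (14), the errors $o_p(n)$ in (11) and (12) improve to $O_p(\sqrt n)$ at $\theta_c$. Hence $a-\theta_*=O_p(1/n)$, and (15) and (16) finish the proof. $\blacksquare$

## Appendix B. Consistency of the Closed-Form Initial Values

### A. Construction

Both initial values start from a linear system $Mx\approx b$. For LiDAR, $x=\operatorname{vec}[R_L\;p_L]$ and $Mx-b$ is the residual (3).

For the camera with pose $(R_C,p_C)$, let $c_1,c_2,c_3$ be the columns of $R_C$, and let $t=-R_C^\top p_C$. Let $\bar y$ be the mean landmark and $1/\alpha$ the mean of the depths $d_j=c_3^\top y_j+t_3$. The unknown is $x=\alpha(c_3,c_1,t_1,c_2,t_2)$. With focal lengths $f_k$ and pixels measured from the principal point, the equations are

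$$\alpha f_k(c_k^\top y_j+t_k)-\alpha z_{j,k}\,c_3^\top(y_j-\bar y)\approx z_{j,k},\qquad k=1,2.$$

Write $Z=[M\;\,b]=Z_o+\Delta$, where $Z_o=[M_o\;\,b_o]$ is noise-free. Put

$$\Phi=Z^\top Z/n,\qquad\Phi_o=Z_o^\top Z_o/n,\qquad Q=\mathbb E[\Delta^\top\Delta]/(n\sigma^2).$$

The matrix $Q$ is known. The estimate $\hat\sigma^2$ is the smallest root of $\det(\Phi-\lambda Q)$. When $\Phi\succ0$, this is the largest $\lambda$ with $\Phi\succeq\lambda Q$. The estimate $\hat x$ solves

$$[I\;\;0]\,(\Phi-\hat\sigma^2Q)\begin{bmatrix}\hat x\\-1\end{bmatrix}=0.\tag{17}$$

For the camera, $\alpha$ is recovered from $\det R_C=1$, and $t_3=1/\alpha-c_3^\top\bar y$. In both cases the rotation block is projected onto $SO(3)$, and the fixed sensor-to-body transformation gives $T_c$.

### B. Proof of Proposition 1

Let $w=(x_o,-1)$, where $x_o$ is the true value. Then $Z_ow=0$, and $w$, $\Phi_o$ and $Q$ are bounded. For LiDAR, $w^\top Qw=1$. For the camera, $w^\top Qw=\frac2n\sum_j(\alpha d_j)^2\ge2$.

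It follows that $\Phi_o+Q\succeq\gamma I$ for some $\gamma>0$ and all large $n$. Otherwise, along a subsequence, unit vectors $v=sw+(v',0)$ would satisfy $v^\top(\Phi_o+Q)v\to0$. The hypothesis on $M_o$ forces $v'\to0$. Then $w^\top Qw\ge1$ forces $s\to0$, a contradiction.

By independence and Chebyshev's inequality, $\eta\triangleq\|\Phi-\Phi_o-\sigma^2Q\|=O_p(1/\sqrt n)$. In particular, $\Phi\succ0$ w.h.p. Testing $\Phi\succeq\hat\sigma^2Q$ on $w$ gives $\hat\sigma^2\le\sigma^2+\eta\|w\|^2$. Conversely, if $\eta\le\gamma$, then

$$\Phi-(\sigma^2-\eta/\gamma)Q\succeq(\eta/\gamma)(\Phi_o+Q)-\eta I\succeq0,$$

so $\hat\sigma^2\ge\sigma^2-\eta/\gamma$.

Thus $\hat\sigma^2$ is $\sqrt n$-consistent and $\Phi-\hat\sigma^2Q=\Phi_o+O_p(1/\sqrt n)$. Equation (17) now gives $\hat x-x_o=O_p(1/\sqrt n)$. The map from $\hat x$ to $T_c$ sends $x_o$ to $T_o$ and is Lipschitz near $x_o$, uniformly in $n$. $\blacksquare$

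## Appendix C. Proof of Proposition 2

### A. Parts (i) and (iii)

Both $\|r\|^2$ and $H^\top H$ are quadratic polynomials in the entries of $T$. Their coefficients are sums of $n$ independent variables of bounded variance. These functions and their first two derivatives therefore differ from their means by $O_p(\sqrt n)$, uniformly on compact sets.

Isotropy gives $\mathbb E\|r\|^2=\|\rho\|^2+n\sigma^2$. Hence $\|\rho(T_{\rm MLE})\|^2=O_p(\sqrt n)$, and (A3) makes $\theta_*$ consistent. The Hessian of $\frac12\|r\|^2$ is $A+o_p(n)$ on shrinking neighborhoods of $\theta_o$, and its gradient at $\theta_o$ is $O_p(\sqrt n)$. As in Lemma 2, we obtain (11) and $\theta_*-\theta_o=O_p(1/\sqrt n)$.

Only (12) changes. Row $j$ of $-H$ is $\big[((R_Lz_j+p_L)\times u_j)^\top\;\;u_j^\top\big]$. Its noise part $(R_L\nu_j)\times u_j$ has covariance $\sigma^2(I_3-u_ju_j^\top)$. Thus, for $\theta=\theta_o+o_p(1)$,

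$$G(\theta)^\top G(\theta)=A+B+o_p(n).$$

Steps 1 and 2 of Appendix A use (12) only to make $W$ and $F$ positive definite with inverses of order $O_p(1/n)$. This remains true, so (15) and (16) hold. Since $I-(A+B)^{-1}A=(A+B)^{-1}B$, they give (9).

The update (10) minimizes $\|\delta\|_{\bar P}^2+\hat\sigma^{-2}(E\delta-a)^\top W(E\delta-a)$, with the corrected $W$ and $a=\theta_c+W^{-1}G_c^\top r_c$. Now $W=A+o_p(n)$, so (15) and Step 3 apply and prove (iii).

### B. Part (ii)

Take $T_o=\bar T=I$, and let the sensor and body frames coincide. Let $(y_j,u_j)$ cycle through the 24 pairs in

$$\{(\pm1,\pm2,\pm1)\}\times\{e_1,e_2,e_3\}.$$

For $n=3m$ divisible by 24, direct summation gives

$$A=m\operatorname{diag}(5,2,5,1,1,1),\qquad B=2m\sigma^2\operatorname{diag}(I_3,0_3),$$

$$M_o^\top M_o=m\operatorname{diag}(1,4,1,1)\otimes I_3.$$

A pose with $\rho=0$ fixes all eight points and is the identity. Hence (A3) and the hypotheses of Proposition 1 hold. It suffices to disprove (1) along these $n$.

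Put $V_{ik}=\sum_{j:u_j=e_i}\nu_{j,i}z_{j,k}$ for $i\ne k$. The third entry of $G(0)^\top r(0)$ is $V_{12}-V_{21}$, so (11) gives

$$\theta_{*,3}=\frac{V_{12}-V_{21}}{5m}+o_p(1/\sqrt n).$$

Next, let $Q_0$ be the upper left $12\times12$ block of $Q$, which here is $\operatorname{diag}(I_9/3,0_3)$. The other entries of $Q$ vanish, so (17) reads

$$(M^\top M-n\hat\sigma^2Q_0)(\hat x-x_o)=M^\top(b-Mx_o)+n\hat\sigma^2Q_0x_o.$$

By Appendix B, the left side is $M_o^\top M_o(\hat x-x_o)+O_p(1)$. On the right, the entry corresponding to $R_{ik}$, $i\ne k$, is $-V_{ik}$. The unprojected rotation block therefore satisfies

$$\hat R_{12}=-\frac{V_{12}}{4m}+O_p(1/n),\qquad\hat R_{21}=-\frac{V_{21}}{m}+O_p(1/n).$$

The nearest rotation to $I+Y$ is $I+\frac12(Y-Y^\top)+O(\|Y\|^2)$. Hence

$$\theta_{c,3}=\frac{V_{12}}{8m}-\frac{V_{21}}{2m}+O_p(1/n).$$

Substituting in (9) and using $EL=I$, we obtain

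$$(\delta_{\rm EIKF}-\delta_{\rm op})_3=-\frac{2\sigma^2}{5+2\sigma^2}\cdot\frac{3(V_{12}+4V_{21})}{40m}+o_p(1/\sqrt n).$$

The variables $V_{12}$ and $V_{21}$ are independent sums of $m$ centered i.i.d. terms, whose individual variances are $\sigma^2(4+\sigma^2)$ and $\sigma^2(1+\sigma^2)$. By the central limit theorem, $\sqrt n\,(\delta_{\rm EIKF}-\delta_{\rm op})_3$ has a nondegenerate normal limit. Both estimates converge in probability to $\bar X$, near which the coordinate map is Lipschitz. Thus (1) fails. $\blacksquare$
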